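# Impact of an Unknown Fraction of Fake Agents on Information Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cascade model of Poojary and Berry, Bayesian agents with symmetric binary signals of quality $p$ learn from a record in which some agents are fake and always report a purchase. The fraction of fake agents is common knowledge, and long-run welfare then never exceeds its value without them. This paper lets the fraction be drawn once from an arbitrary common prior and remain hidden. For $p\le 0.54$, we construct priors, concentrated on fractions near one, under which rational agents do better in the long run than with no fake agents. Our main result is a lower bound showing that no prior achieves this once $p$ is close enough to $1$. More precisely, let $p\to1$, with ties broken by the private signal. The least long-run errors with no fake agents, with a hidden fraction not confined to $\{0,1\}$, and with a known positive fraction are then in the ratio $2:3:4$. For all $p$, no prior reduces the error by more than an absolute constant factor. We also show that the supremum over priors of the probability that a bad item ends in a buying cascade is exactly $(1-p)/p$.

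## 1 Introduction

Consider a market in which buyers decide one after another whether to purchase an item of unknown quality, each using a private signal and the record of earlier decisions. Such buyers soon enter an *information cascade*, in which they disregard their signals, and the cascade may be wrong [1], [2]. Poojary and Berry [3] added *fake agents*, who always report a purchase. They found infinitely many thresholds at which a slightly larger fraction $\epsilon$ of fake agents raises the welfare of rational buyers.

How large can this benefit be? If $\epsilon$ is known, the gains at these thresholds only recover welfare that the fake agents have already destroyed (Property 2). However, buyers rarely know $\epsilon$, and [3] closes by proposing that this assumption be relaxed. Doing so changes the dynamics. Buyers must now learn the fraction along with the quality. A cascade of refusals can end, since the purchases recorded during it expose the fraction. A refusal can even start a cascade of purchases, by showing that earlier purchases were probably genuine.

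In this paper, we study how much these effects can achieve over all priors on $\epsilon$. The answer depends on the signal quality $p$. Hidden fake agents can be better than none when signals are weak, but cannot be when signals are sufficiently strong.

### 1.1 Our Contributions

First, we find the largest influence that fake agents can have. Suitable priors make a buying cascade nearly certain for a good item, and give it probability nearly $(1-p)/p$ for a bad one. No prior does more (Theorem 1). As $p\to1/2$, the latter value tends to $1$, whereas a known fraction gives at most $2/3$.

Secondly, for $p\le0.54$ we construct finitely supported priors whose asymptotic welfare exceeds that of a market with no fake agents (Theorem 2). Both constructions use fractions close to one.

Thirdly, we prove that for $p$ near $1$, having no fake agents is the unique optimum among all priors (Theorem 3). Let the error be the sum of the two conditional probabilities of a wrong action. With the tie-breaking rule of [3], its least long-run values as $p\to1$ are as follows.

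| Fraction of fake agents | Least error |
|---|---|
| zero | $(2+o(1))(1-p)^2$ |
| hidden, lying in $(0,1)$ with positive probability | $(3+o(1))(1-p)^2$ |
| known, in $(0,1)$ | $(4+o(1))(1-p)^2$ |

Fourthly, we give bounds for every $p$ and every prior (Theorem 4). Compared with a market without fake agents, the error falls by at most a constant factor, and welfare rises by at most a factor of order $\log\frac{2}{2p-1}$.

### 1.2 Related Work

The closest work is [3]. Han [4] extends it to two types of fake agents, and Le, Subramanian and Berry [5] study symmetric recording errors. In all three, the noise rates are known and the public belief is a one-dimensional random walk. That description is not available here.

Bohren [6] and Huleihel and Shayevitz [7] consider agents who are mistaken about the composition of the population. Our agents are uncertain but hold a correct prior. Huang [8] studies uncertainty about whether the signals are informative. Jackson, Malladi and McAdams [9] show that uncertain noise rates can prevent learning from relayed messages, because the state cannot be separated from the noise. Smith and Sørensen [10] describe the related phenomenon of confounded learning.

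Our constructions use this kind of confounding temporarily, to postpone cascades. The benefit of postponing them is due to Sgroi [11], who forces early agents to follow their signals; see also [12]. Here those agents follow their signals by choice. The value $(1-p)/p$ is the bound of Kamenica and Gentzkow [13] for a sender who may design any public signal about the quality. Fake agents approach it without knowing the quality.

### 1.3 Organisation

Section 2 gives the model, and Section 3 derives two inequalities on how a cascade can begin. Sections 4 and 5 contain the constructions, and Section 6 the lower bounds on the error. Section 7 applies the results to a Platform Co-ordinator, and Section 8 concludes. The longer proofs are in the Appendices.

## 2 Model

The item's value $V$ is good ($G$) or bad ($B$) with equal probability. Agents $n=1,2,\dots$ receive binary signals that are i.i.d. given $V$ and correct with probability $p\in(1/2,1)$. We write
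$$q=1-p,\qquad \alpha=p/q.$$
Agent $n$ sees its signal and the history $\mathcal H_{n-1}=(O_1,\dots,O_{n-1})$, and takes an optimal action $A_n\in\{Y,N\}$. Buying ($Y$) pays $1/2$ if $V=G$ and $-1/2$ if $V=B$. Declining ($N$) pays $0$. An indifferent agent follows its signal. Independently with probability $\epsilon$, the entry is fake and $O_n=Y$. Otherwise, $O_n=A_n$.

Our only departure from [3] is that $\theta=1-\epsilon$ is random and unobserved. It is drawn once, independently of $V$ and the signals, from a commonly known prior $\mu$ on $[0,1]$. We write $\mathbb P^V$ and $\mathbb E^V$ for probability and expectation given $V$, including the draw of $\theta$.

**Remark 1.** As in [3], agents condition only on their signals and the history. If an ordinary agent also conditions on not being fake, it behaves as in our model with the prior proportional to $\theta\,\mu(d\theta)$, and it receives the welfare of that prior. Theorem 2 and our upper bounds on welfare therefore hold for that variant too.

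## 3 Optimal decisions, cascades and welfare

Let $\Lambda_n=\mathbb P^G(\mathcal H_n)/\mathbb P^B(\mathcal H_n)$.

**Definition 1.** A history is in a *$Y$ cascade* if $\Lambda_n>\alpha$, and in an *$N$ cascade* if $\Lambda_n<1/\alpha$. Otherwise it is *free*.

By Bayes' rule, the next agent buys, declines or follows its signal in these three cases, respectively. Hence
$$\mathbb P^V(O_{n+1}=N\mid\theta,\mathcal H_n)=c^V(\mathcal H_n)\,\theta, \tag{1}$$
where $(c^G,c^B)$ is $(0,0)$ in a $Y$ cascade, $(1,1)$ in an $N$ cascade, and $(q,p)$ at a free history. Let $n_Y$ and $n_N$ count the $Y$'s and $N$'s recorded at free histories. Then $\mathbb P^G(\mathcal H_n\mid\theta)=L_n\,\mathbb P^B(\mathcal H_n\mid\theta)$, where
$$L_n=\alpha^{-n_N}\Big(\frac{1-q\theta}{1-p\theta}\Big)^{n_Y},\qquad\text{and}\qquad \Lambda_n=\mathbb E^B[L_n\mid\mathcal H_n]. \tag{2}$$
Equations (1) and (2) give the following.

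**Property 1.** *A $Y$ cascade never ends. A history with at most one $N$ is not in an $N$ cascade.*

An $N$ cascade can end, because its observations carry information about $\theta$. Let $\tau$ be the first $n$ with $\Lambda_n>\alpha$, and let $T_j$ be the time of the $j$th $N$. Both may be infinite.

### 3.1 Welfare

The error $\mathbb P^G(A_{n+1}=N)+\mathbb P^B(A_{n+1}=Y)$ equals
$$\sum_{\mathcal H_n}\min\Big\{\mathbb P^G(\mathcal H_n),\ \mathbb P^B(\mathcal H_n),\ q\big(\mathbb P^G(\mathcal H_n)+\mathbb P^B(\mathcal H_n)\big)\Big\}. \tag{3}$$
This is the least error of any rule that uses $\mathcal H_n$ and one fresh signal. It therefore decreases to a limit $R(\mu)$, and the asymptotic welfare is $\Pi(\mu)=(1-R(\mu))/4$. Without fake agents, these quantities are [3]
$$R_0=\frac{2q^2}{p^2+q^2},\qquad \Pi_0=\frac{p-q}{4(p^2+q^2)}.$$
A term of (3) equals $\mathbb P^B(\mathcal H_n)$ in a $Y$ cascade. Otherwise it lies between $\mathbb P^G(\mathcal H_n)/\alpha$ and $\mathbb P^G(\mathcal H_n)$. Thus
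$$\mathbb P^B(\tau<\infty)+\tfrac1\alpha\,\mathbb P^G(\tau=\infty)\ \le\ R(\mu)\ \le\ \mathbb P^B(\tau<\infty)+\mathbb P^G(\tau=\infty). \tag{4}$$

**Property 2.** *If $\epsilon$ is known, then $\Pi\le\Pi_0$ and $\mathbb P^B(\tau<\infty)\le\frac{\alpha+1}{\alpha^2+\alpha+1}$.*

Indeed, $\Lambda_n$ then moves only at free histories, by factors in $[1/\alpha,\alpha]$, so $\alpha^{-2}\le\Lambda_n\le\alpha^2$. Each term of (3) is at least $(\mathbb P^G(\mathcal H_n)+\mathbb P^B(\mathcal H_n))/(1+\alpha^2)$, which gives $R\ge R_0$. The second claim follows from $1=\mathbb E^B\Lambda_n\ge\alpha\,\mathbb P^B(\tau\le n)+\alpha^{-2}\,\mathbb P^B(\tau>n)$.

### 3.2 How a $Y$ cascade can begin

When $\epsilon$ is hidden, $\Lambda_\tau$ need not be bounded, and the next two lemmas take the place of that bound. Let $\mathcal Y$ be the event that $\tau<\infty$ and $O_\tau=Y$. Let $\mathcal N_j=\{\tau=T_j<\infty\}$ and $\mathcal N_{\ge k}=\bigcup_{j\ge k}\mathcal N_j$.

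**Lemma 1.** *A $Y$ multiplies $\Lambda$ by at most $\alpha$ at a free history, and by at most $1$ in an $N$ cascade. Moreover, $\mathbb E^G[\epsilon;\mathcal Y]\le\alpha\,\mathbb P^B(\mathcal Y)$.*

*Proof.* Put $\theta_V=\mathbb E^V[\theta\mid\mathcal H]$. Since $L_n$ is nondecreasing in $\theta$, we have $\theta_G\ge\theta_B$. A $Y$ multiplies $\Lambda$ by $(1-c^G\theta_G)/(1-c^B\theta_B)$, which gives the first claim. If $\mathcal HY$ starts a $Y$ cascade, then $\mathcal H$ is free, and
$$\alpha\,\mathbb P^B(\mathcal HY)\ge\mathbb P^G(\mathcal H)(1-p\theta_B)\ge\mathbb P^G(\mathcal H)(1-\theta_G)\ge\mathbb E^G[\epsilon;\mathcal HY].$$
Sum over these histories. ∎

**Lemma 2.** *For every function $f\ge0$ of $\mathcal H_\tau$,*
$$\mathbb E^G[f/\theta;\mathcal N_{\ge2}]\le\mathbb E^B[f/\theta;\mathcal N_{\ge2}]. \tag{5}$$
*The same holds on $\mathcal N_{\ge1}$ if $\mu(\{0\})=0$. Further, for $k\in\{2,3\}$,*
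$$\mathbb P^G(\mathcal N_{\ge k})^2\le(5/q)\,\mathbb P^B(\mathcal N_{\ge k})^{1-1/k}. \tag{6}$$

*Proof.* By (1), $\mathbb E^V[1/\theta;\mathcal HN]=c^V(\mathcal H)\,\mathbb P^V(\mathcal H,\theta>0)$. The condition $\theta>0$ is automatic if $\mathcal H$ contains an $N$ or if $\mu(\{0\})=0$. At every history, $c^G\mathbb P^G(\mathcal H)\le c^B\mathbb P^B(\mathcal H)$. Multiplying by $f$ and summing gives (5).

Let $\mathcal E=\mathcal N_{\ge k}$. On $\mathcal E$ we have $q\theta T_k\le\theta\sum_{i<T_k}c^G(\mathcal H_i)$. The mean of the right side under $G$ is the expected number of $N$'s up to $T_k$, which is at most $k$. By Cauchy–Schwarz and (5),
$$\mathbb P^G(\mathcal E)^2\le\frac kq\,\mathbb E^G\Big[\frac1{\theta T_k};\mathcal E\Big]\le\frac kq\,\mathbb E^B\Big[\frac1{\theta T_k};\mathcal E\Big].$$
A union bound gives $\mathbb P^B(T_k<\infty,\ \theta T_k\le y)\le y^k$. The last expectation is therefore at most $\int_0^\infty\min\{\mathbb P^B(\mathcal E),z^{-k}\}\,dz=\frac k{k-1}\mathbb P^B(\mathcal E)^{1-1/k}$. ∎

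## 4 $Y$ cascade probability

Let $\mathbb Q^V$ be the law of the observations if every agent were to follow its signal. Given $\theta$, they are then i.i.d., and an $N$ has probability $x=q\theta$ under $G$ and $x=p\theta$ under $B$. The laws $\mathbb P^V$ and $\mathbb Q^V$ agree, also given $\theta$, on every word whose proper prefixes are all free.

The pairs $(G,\theta)$ and $(B,\theta/\alpha)$ have the same rate $x$. A prior that balances such pairs lets many signals enter the record while the public belief stays nearly constant. A later $N$ cascade then reveals $\theta$ and allows those signals to be read, so it is unlikely to persist if it is wrong.

Call a prior *generic* if it has finite support in $(0,1)$ and no two atoms have ratio $\alpha$. Every prior on $(0,1)$ is a weak limit of generic priors. The following is proved in Appendix A.

**Lemma 3.** *Let $\nu$ be a prior on $(0,1)$ such that $\mathbb Q^G(\mathcal E)\ge\beta\,\mathbb Q^B(\mathcal E)-\zeta$ for all events $\mathcal E$, where $1/\alpha<\beta\le1$. If generic priors $\mu_i$ converge weakly to $\nu$, then*
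$$\limsup_i\ \mathbb P^G_{\mu_i}(\tau=\infty)\le\frac{\zeta}{\alpha\beta-1}.$$

**Theorem 1.** *For every $p$ and every prior, $\mathbb P^B(\tau<\infty)\le q/p$. For every $p$ and $\theta_0\in(0,1]$, there is a sequence of finitely supported priors on $(0,\theta_0)$ along which*
$$\mathbb P^G(\tau<\infty)\to1\qquad\text{and}\qquad\mathbb P^B(\tau<\infty)\to q/p.$$

See Appendix B. Fractions near one are necessary here. By (2), the history $NN$ starts a permanent $N$ cascade, so $\mathbb P^G(\tau=\infty)\ge q^2\,\mathbb E\theta^2$.

## 5 Welfare for ordinary agents

By (4), the welfare of the priors in Theorem 1 tends to $(1-1/\alpha)/4=\Pi_0\,(p^2+q^2)/p$. For weak signals this falls just short of $\Pi_0$. To pass $\Pi_0$, we spread the prior over many scales of $\theta$. An initial run of $Y$'s is then discounted, since it may be entirely fake. The first $N$ identifies the scale and can carry $\Lambda$ well beyond $\alpha$.

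Let $E_j(s)=\int_1^\infty e^{-sz}z^{-j}\,dz$.

**Theorem 2.** *For every $p$, $s>0$ and $\theta_0\in(0,1]$, the supremum of $4\Pi(\mu)$ over finitely supported priors on $(0,\theta_0)$ is at least*
$$1-\frac1\alpha+\frac{E_2(s)}\alpha-E_2(\alpha s). \tag{7}$$
*In particular, if $p\le0.54$, some such prior satisfies*
$$\Pi(\mu)\ \ge\ 1.076\,\frac{p^2+q^2}{p}\,\Pi_0\ >\ \Pi_0.$$

See Appendix C. The theorem concerns only asymptotic welfare. These priors make informative observations rare, so learning is slow.

## 6 Learning in the limit

We now let $p\to1$. Inequality (6) shows that an error of order $q^2$ leaves almost no room for cascades started by the third or a later $N$. Lemma 1 restricts cascades started by a $Y$. The main work is to exclude the remaining possibility, that the first two $N$'s nearly always decide the outcome correctly.

**Lemma 4.** *Fix $M>0$. Let $q\to0$ along a sequence, with priors satisfying $R(\mu)\le Mq^2$. Then $\mu(\epsilon\ge\gamma)\to0$ for every $\gamma>0$.*

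See Appendix D. Thus a prior can compete with $R_0$ only if it mostly consists of very small fractions. Such fractions are still harmful, because they turn the ties after $NYN$ and $YNN$ into permanent $N$ cascades.

**Theorem 3.**

*(a) As $p\to1$, the infimum of $R(\mu)$ over priors with $\mu((0,1))>0$ is $(3+o(1))q^2$. Over known fractions $\epsilon\in(0,1)$, it is $(4+o(1))q^2$.*

*(b) There is $p_1<1$ such that, for $p\ge p_1$, every prior other than the point mass at $\epsilon=0$ has $\Pi(\mu)<\Pi_0$.*

The next theorem limits the benefit for all signal qualities, including those of Theorem 2.

**Theorem 4.** *There are absolute constants $c_0,C>0$ such that, for every $p$ and every prior,*
$$R(\mu)\ge c_0R_0\qquad\text{and}\qquad\Pi(\mu)\le C\,\Pi_0\log\frac2{2p-1}.$$

The proofs are in Appendices E and F. In particular, for fixed $p$, no sequence of priors makes learning arbitrarily accurate.

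## 7 Effects of a Platform Co-ordinator

Suppose the true fraction $\epsilon_0<1$ is known. In Scenario (a) of [3], a Co-ordinator changes each $N$ to a $Y$ with probability $\kappa$. In Scenario (c), it changes $Y$'s to $N$'s instead. With public parameters, the argument for Property 2 applies to both, and welfare is at most $\Pi_0$.

Now let the Co-ordinator of Scenario (a) draw $\kappa$ once from a public distribution and keep it secret. Then $\theta=(1-\epsilon_0)(1-\kappa)$ can have any prior on $(0,1-\epsilon_0]$. Theorems 2 and 3 give the following.

**Property 3.** *If $p\le0.54$, a secret $\kappa$ can raise the asymptotic welfare above $\Pi_0$, for every $\epsilon_0<1$. If $p\ge p_1$, it cannot do so for any $\epsilon_0$.*

## 8 Conclusions and future work

We studied fake agents whose fraction is hidden. Their preferred cascade can approach the persuasion bound. With weak signals, they can leave rational agents better off in the long run than a market without them. With sufficiently strong signals they cannot, and we found the leading constant of the least error.

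Several questions remain. We have not computed $p_1$, and we do not know whether a single threshold in $p$ separates Theorems 2 and 3(b). We do not know whether the logarithm in Theorem 4 is needed. Finally, Theorem 3 uses the tie-breaking rule of [3], and other rules require a separate analysis.

## Appendix A: Proof of Lemma 3

Fix a generic prior and condition on $V=G$ and on $\theta$. Generate the observations from two independent i.i.d. streams. One has $N$-probability $q\theta$ and is used at free histories. The other has $N$-probability $\theta$ and is used in $N$ cascades.

For each atom $\theta'$, the ratio $\mathbb P^B(\mathcal H_n\mid\theta')/\mathbb P^G(\mathcal H_n\mid\theta)$ has one factor from each stream. The first tends to $0$ almost surely along its stream, because $p\theta'\ne q\theta$. The second is almost surely bounded. If the first stream were used infinitely often, we would have $\Lambda_n\to\infty$, and a $Y$ cascade would start. That stream is therefore used only a finite number $m$ of times.

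On $\{\tau=\infty\}$, the process thus ends in a permanent $N$ cascade. The second stream identifies $\theta$, so $\Lambda_n$ tends to the final value of $L_n$ at the true $\theta$. That value is consequently below $1$.

Along the first stream, $L^{-1/2}$ is a product of i.i.d. factors with mean
$$\rho(\theta)=\theta\sqrt{pq}+\sqrt{(1-q\theta)(1-p\theta)}<1.$$
By the maximal inequality for nonnegative supermartingales, $L\le1$ at some index $m\ge n$ with probability at most $\rho(\theta)^n$. Let $\mathcal E_n$ be the event that the first cascade is an $N$ cascade and starts within $n$ observations. If $\tau=\infty$ and $\mathcal E_n$ fails, then $m\ge n$. Hence
$$\mathbb P^G(\tau=\infty)\le\mathbb P^G(\mathcal E_n)+\mathbb E\,\rho(\theta)^n.$$

The event $\mathcal E_n$ is a union of words with free proper prefixes and $\Lambda<1/\alpha$. So $\mathbb P^G(\mathcal E_n)=\mathbb Q^G(\mathcal E_n)\le\mathbb Q^B(\mathcal E_n)/\alpha$. For fixed $n$, the $\mathbb Q^V$-laws of the first $n$ observations under $\mu_i$ converge in total variation to those under $\nu$. Therefore
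$$\mathbb Q^G(\mathcal E_n)\ge\alpha\beta\,\mathbb Q^G(\mathcal E_n)-\zeta-o(1).$$
Let $i\to\infty$ and then $n\to\infty$. ∎

## Appendix B: Proof of Theorem 1

The upper bound holds because $\Lambda_\tau>\alpha$.

Let $\nu$ be uniform on $\{\theta_0\alpha^{-j}:1\le j\le K\}$, and obtain generic $\mu_i\to\nu$ by moving its atoms slightly. Under $\nu$, the two laws of $x$ share $K-1$ atoms, so $|\mathbb Q^G(\mathcal E)-\mathbb Q^B(\mathcal E)|\le1/K$ for all $\mathcal E$. Lemma 3 applies with $\beta=1$ and $\zeta=1/K$.

Fix $n$ and consider the first cascade, if it starts within $n$ observations. On the event that it is an $N$ cascade, $\mathbb Q^B-\mathbb Q^G\ge(\alpha-1)\mathbb Q^G$. On the event that it is a $Y$ cascade, $\mathbb Q^G-\mathbb Q^B\ge(1-1/\alpha)\mathbb Q^G$. Let $D$ be the event that $\mathcal H_0,\dots,\mathcal H_n$ are free and $\tau<\infty$. Then, as $i\to\infty$,
$$\mathbb P^G(D)\ge1-\frac{\alpha+2}{K(\alpha-1)}-o(1).$$

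Let $\hat x$ be the frequency of $N$ in the first $n$ observations. On $D$, put $\omega=\hat x/x$ if $O_\tau=N$, and $\omega=(1-\hat x)/(1-x)$ if $O_\tau=Y$. We claim that
$$\mathbb E^G[\omega;D]\le\alpha\,\mathbb E^B[\omega;D].$$
For $O_\tau=N$, this is Lemma 2, since $x=q\theta$ on the left and $x=p\theta$ on the right. For $O_\tau=Y$, the preceding history $\mathcal H$ is free by Lemma 1. Then $\mathbb E^V[(1-x)^{-1};\mathcal HY]=\mathbb P^V(\mathcal H)$, and $\mathbb P^G(\mathcal H)\le\alpha\,\mathbb P^B(\mathcal H)$.

The rate $x$ is bounded away from $0$ and $1$, uniformly in large $i$, and $\hat x$ has conditional variance at most $1/n$ under $\mathbb Q^V$. Thus $\mathbb E^V[|\omega-1|;D]=O(n^{-1/2})$, with a constant independent of $i$. It follows that
$$\mathbb P^B(\tau<\infty)\ge\mathbb P^G(D)/\alpha-O(n^{-1/2}).$$
Let $i$, then $n$, and then $K$ tend to infinity. ∎

## Appendix C: Proof of Theorem 2

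Fix $a\in(0,1)$ and integers $K>k_0>1/(\alpha-1)$. Let $k$ be uniform on $\{1,\dots,K\}$. Independently, let $\Pr(Z>z)=z^{-a}$ for $z\ge1$. For small $h>0$, let $\nu$ be the law of
$$\theta=\min\{h^kZ,\sqrt h\}.$$
Take generic $\mu_i\to\nu$ supported in $(0,\theta_0)$. Below, $o(1)$ refers to $h\to0$.

*A good item is nearly always adopted.* With probability $\alpha^{-a}$ we have $Z\ge\alpha$, and $Z/\alpha$ then has the law of $Z$. On this event, the rate $x$ under $G$ can be coupled with the rate under $B$ unless truncation occurs. Truncation has conditional probability at most $(\alpha\sqrt h)^a$. Lemma 3, with $\beta=\alpha^{-a}$ and $\zeta=(\alpha\sqrt h)^a$, gives $\limsup_i\mathbb P^G(\tau=\infty)=o(1)$.

*The initial run of $Y$'s is free.* For any $n$, at most one $k$ satisfies $h^{1/2}<nh^k\le h^{-1/2}$. If $nh^k\le h^{1/2}$, then $\mathbb Q^V(Y^n\mid k)=1-o(1)$ for both $V$. If $nh^k>h^{-1/2}$, both probabilities are $o(1)$. These estimates are uniform in $n$, so
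$$\mathbb Q^G(Y^n)-\mathbb Q^B(Y^n)\le1/K+o(1).$$
For $n\le h^{-(K-k_0)-1/2}$, we also have $\mathbb Q^B(Y^n)\ge k_0/K-o(1)$. The ratio $\mathbb Q^G(Y^n)/\mathbb Q^B(Y^n)$ is then at most $1+1/k_0+o(1)<\alpha$. For fixed small $h$ and large $i$, all these words are therefore free under $\mu_i$.

*The first $N$ is informative.* Let $F$ be the event that
$$\frac{s}{qh^j}<T_1\le h^{-j-1/2}\quad\text{for some }1\le j\le K-k_0.$$
By the preceding step, $\mathbb P^V_{\mu_i}(F)\to\mathbb Q^V_\nu(F)$. Given $k$ and $Z$, the $\mathbb Q^V_\nu$-law of $h^kT_1$ tends to an exponential law, with rate $qZ$ under $G$ and $pZ$ under $B$. Hence
$$\mathbb Q^G_\nu(F)\to\Big(1-\frac{k_0}K\Big)\mathbb Ee^{-sZ},\qquad\mathbb Q^B_\nu(F)\to\Big(1-\frac{k_0}K\Big)\mathbb Ee^{-\alpha sZ}.$$
On $\{\tau<\infty\}$, the history $\mathcal H_\tau$ determines whether $F$ occurs, and $\Lambda_\tau>\alpha$. So (4) yields
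$$R(\mu_i)\le\mathbb P^G(\tau=\infty)+\mathbb P^B(F)+\frac{1-\mathbb P^G(F)}\alpha.$$
Letting $i\to\infty$, $h\to0$, $K\to\infty$ and $a\to1$, in this order, proves (7).

*The numerical bound.* Put $\psi(y)=-(yE_2(y))'=2yE_1(y)-e^{-y}$. Then
$$\frac{E_2(s)}\alpha-E_2(\alpha s)=\frac1{\alpha s}\int_s^{\alpha s}\psi(y)\,dy\ge\Big(1-\frac1\alpha\Big)\min_{[s,\alpha s]}\psi.$$
Since $\psi'(y)=2E_1(y)-e^{-y}$ and $e^yE_1(y)$ is decreasing, $\psi$ first increases and then decreases. The values $E_1(1.2)>0.1584$ and $E_1(1.5)>0.1$ [14] thus give $\psi>0.0768$ on $[1.2,1.5]$.

For $p\le0.54$ we have $\alpha<5/4$, so (7) with $s=1.2$ exceeds $1.076(1-1/\alpha)$. Finally, $(p^2+q^2)/p$ is decreasing on this range, and $1.076\cdot0.5032/0.54>1$. ∎

## Appendix D: Proof of Lemma 4

Suppose that $\mu(\epsilon\ge\gamma)\ge\lambda>0$ along a subsequence, where we may take $\gamma\le1/2$. Fix an integer $J\ge2$ and then a number $\ell\ge4$ such that
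$$J>64e\sqrt M/\lambda,\qquad \ell\ge8\cdot4^JM/(\gamma\lambda).$$
Define
$$r(\theta)=\mathbb P^G(\{\tau=\infty\}\cup\mathcal Y\mid\theta),\qquad\varphi(\theta)=\mathbb P^B(\tau<\infty\mid\theta).$$
By (4) and Lemma 1,
$$\mathbb E[r;\epsilon\ge\gamma]\le Mq/\gamma,\qquad\mathbb E\varphi\le Mq^2. \tag{8}$$
By (6), $\mathbb P^G(\mathcal N_{\ge3})^2\le5M^{2/3}q^{1/3}$. Together with (8), this gives
$$\mathbb P^G(T_2<\tau,\ \epsilon\ge\gamma)\to0. \tag{9}$$

Let
$$g(n)=\mathbb E[q\theta(1-q\theta)^{n-1}],\qquad b(n)=\mathbb E[p\theta(1-p\theta)^{n-1}].$$
A word of length $n$ with exactly one $N$ and free proper prefixes has $\Lambda=g(n)/b(n)$. Call a pair $t<t'$ *decisive* if the word of length $t'$ with $N$'s exactly at $t$ and $t'$ has free proper prefixes and starts a $Y$ cascade.

**Step 1: For many $\theta$, most pairs at the time scale $1/(q\theta)$ are decisive.**

Put $m=1/(q\theta)\ge1/q$. Then $(1-q\theta)^{Jm}\ge4^{-J}$, and $\ell/\theta\le m/4$ for small $q$. From $\{\epsilon\ge\gamma\}$ we remove four sets in turn.

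(i) Remove $\theta=0$, and every $\theta$ for which $Y^n$ is in a cascade for some $n\le Jm$. Here $r(\theta)\ge4^{-J}$, so this set has mass $o(1)$ by (8).

(ii) Remove $\theta$ if $Y^{t-1}N$ starts a $Y$ cascade for at least $\ell/(4\theta)$ integers $t\le\ell/\theta$. Since $(1-\theta)^{1/\theta}\ge\gamma^2$ for $\theta\le1-\gamma$, we then have $\varphi(\theta)\ge\ell\gamma^{2\ell}/8$. This set has mass $o(1)$ by (8). For each remaining $\theta$, the word $Y^{t-1}N$ is free for at least $\ell/(2\theta)$ integers $t\le\ell/\theta$.

(iii) Remove $\theta$ if $g(n)>\alpha b(n)$ for some $n\in(m/4,Jm]$. Extend each of the free words just found by $Y$'s. By Property 1, the extension meets no $N$ cascade, so one of these $Y$'s starts a $Y$ cascade by time $n$. These events are disjoint, and hence
$$r(\theta)\ge\frac\ell{2\theta}\cdot q\theta\,4^{-J}.$$
By (8) and the choice of $\ell$, this set has mass at most $\lambda/4$.

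(iv) For each remaining $\theta$, the word of every pair $m/4<t<t'\le Jm$ has free proper prefixes. Remove $\theta$ if more than $m^2/100$ of these pairs are not decisive. Each such pair has probability at least $m^{-2}4^{-J}$ given $(G,\theta)$ and implies $T_2<\tau$. This set has mass $o(1)$ by (9).

The remaining set $\Theta$ has mass at least $\lambda/2$ for small $q$.

**Step 2: These time scales have substantial weight under $B$.**

Assign to each $\theta\in\Theta$ the power of two $n\in(m/2,m]$, and let $\mathcal S$ be the set of assigned values. By (iii), $b(n)\ge g(n)/\alpha\ge q\,g(n)$ for $n\in\mathcal S$. If $n$ is assigned to $\theta$, then $nq\theta(1-q\theta)^{n-1}\ge1/(2e)$. Therefore
$$\sum_{n\in\mathcal S}n\,b(n)\ge\frac{q\lambda}{4e}. \tag{10}$$
By (iv), at most $n^2/25$ pairs in $(n/2,Jn]$ are not decisive. Since $n>1/(2q)$ is large, every $n\in\mathcal S$ has at least $n^2/15$ decisive pairs in $(n/2,n]$, and at least $J^2n^2/15$ in $(n,Jn]$.

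**Step 3: This weight produces too many wrong cascades.**

Now take any $\theta\in(0,1]$, not necessarily in $\Theta$, and write $u_n=p\theta n$. A decisive pair $t<t'$ contributes $(p\theta)^2(1-p\theta)^{t'-2}$ to $\varphi(\theta)$.

If $n\in\mathcal S$ and $u_n\le1/J$, the pairs in $(n,Jn]$ give $\varphi(\theta)\ge J^2u_n^2/60$. As $\mathcal S$ consists of powers of two, the sum of these $u_n$ is at most twice the largest, hence at most $16\sqrt{\varphi(\theta)}/J$.

For the other $n\in\mathcal S$, the disjoint intervals $(n/2,n]$ give
$$\varphi(\theta)\ge\frac1{15J}\sum_{n\in\mathcal S:\ u_n>1/J}u_n(1-p\theta)^{n-1}.$$
Combining the two cases,
$$\sum_{n\in\mathcal S}u_n(1-p\theta)^{n-1}\le\frac{16\sqrt{\varphi(\theta)}}J+15J\varphi(\theta).$$
This also holds at $\theta=0$. The expectation of the left side is $\sum_{n\in\mathcal S}n\,b(n)$. By (8), (10) and Jensen's inequality,
$$\frac\lambda{4e}\le\frac{16\sqrt M}J+15JMq.$$
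As $q\to0$, this contradicts the choice of $J$. ∎

## Appendix E: Proof of Theorem 3

**Lower bounds in (a).** It suffices to consider sequences with $R(\mu)\le4q^2$. By Lemma 4, $\theta\to1$ in probability.

The words $NN$, $NYN$ and $YNN$ have free proper prefixes. After each of them, $L_n\le1/\alpha$ for every $\theta$, with strict inequality for $\theta<1$. Since $\mu((0,1))>0$, the posterior gives positive mass to $(0,1)$ after every finite continuation. By (2), each word starts a permanent $N$ cascade. Hence
$$R(\mu)\ge q^2\,\mathbb E\big[\theta^2+2\theta^2(1-q\theta)\big]+\mathbb P^B(\tau<\infty)=(3-o(1))q^2+\mathbb P^B(\tau<\infty).$$

Suppose also that $\epsilon$ is known. If $YY$ starts a cascade, then $\mathbb P^B(\tau<\infty)\ge q^2$. Otherwise a $Y$ multiplies $\Lambda$ by at most $\sqrt\alpha$. Then $\Lambda_\tau\le\alpha^{3/2}$, and (4) gives $R\ge\alpha^{-3/2}$. In both cases, $R\ge(4-o(1))q^2$.

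**Upper bounds in (a).** For known $\epsilon\downarrow0$, it is shown in [3, Section 6] that $4\Pi\to(p-q)(1+pq)/(1-pq)$. This means that $R\to2q^2(1+p)/(1-pq)=(4+o(1))q^2$.

For a hidden fraction, take $\alpha$ large, $w=2/\alpha$ and $h=\alpha^{-4}$. Give $\theta=1,h,0$ weights proportional to $1,w,w^2$. Every word $Y^n$ is free, because
$$p^n+w(1-qh)^n+w^2\le2(1-ph)^n+2w=\alpha\big[w(1-ph)^n+w^2\big].$$
Let $n_*=\lfloor3\log\alpha/(2ph)\rfloor$, so that $(1-ph)^{n_*}\sim\alpha^{-3/2}$. Take $g$ and $b$ as in Appendix D, with unnormalized weights. For $\alpha^2<n\le n_*$,
$$g(n)\le qp^{n-1}+wqh\le2wqh\le2ph(1-ph)^{n-1}\le\alpha b(n).$$
So if $T_1>\alpha^2$, all agents up to time $\min\{T_2,n_*\}$ follow their signals.

We bound $R(\mu)$ by the limiting error of the following rule for a late agent.

- If the first three observations contain at least two $N$'s, decline.
- If they contain exactly one, buy when $O_4=Y$, and otherwise follow the signal.
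- If $4\le T_1\le\alpha^2$, buy.
- If the first $N$ came after time $\alpha^2$, decline exactly when $T_2\le n_*$.
- If no $N$ has appeared, follow the signal.

In the second case, (2) shows that the first four agents followed their signals. Given $\theta=1$, the first case contributes at most $3q^2$ to the error, and the second at most $9q^3$. The rest contribute at most $q^3+p^{\lfloor\alpha^2\rfloor}$.

Given $\theta=h$, the event $T_1\le\alpha^2$ has probability at most $\alpha^{-2}$. Outside it, the error under $G$ is at most $(qhn_*)^2=O(q^2\log^2\alpha)$. Under $B$, it is at most the probability of fewer than two $N$'s in $n_*$ trials of rate $ph$, which is $O(\alpha^{-3/2}\log\alpha)$. The error given $\theta=h$ is thus $o(q)$.

Given $\theta=0$, the error is $2q$. Altogether,
$$R(\mu)\le3q^2+O(q^3)+w\,o(q)+2qw^2=(3+o(1))q^2.$$

**Proof of (b).** Since $R_0=(2+o(1))q^2$, part (a) handles all priors with $\mu((0,1))>0$. The point mass at $\theta=0$ has welfare $(p-q)/4=(1-2pq)\Pi_0$. It remains to treat weights proportional to $1$ and $w>0$ on $\theta=1$ and $\theta=0$. Here any $N$ reveals that $\theta=1$.

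If $w<pq$, then $YY$ starts a cascade. The welfare is $\Pi_0$ given $\theta=1$ and $0$ given $\theta=0$, so $\Pi(\mu)<\Pi_0$.

If $w\ge pq$, every $Y^n$ is free, because $p^n-\alpha q^n\le p(p-q)\le w(\alpha-1)$. The welfare given $\theta=0$ is then $(1-2pq)\Pi_0$. Given $\theta=1$, compare the process with the one without fake agents, using the same signals. The outcomes differ only if the history starts with $YYN$ and $\log_\alpha\Lambda$ then moves from $1$ to $-2$ before reaching $2$. By the gambler's ruin formula, this has probability
$$pq^2\,\frac{\alpha^2-\alpha}{\alpha^2-\alpha^{-2}}$$
under $B$, and $\alpha^{-2}$ times that under $G$. The resulting gain in welfare is $p^2q^2\Pi_0$. Since $2pqw>p^2q^2$,
$$\frac{\Pi(\mu)}{\Pi_0}=\frac{1+p^2q^2+w(1-2pq)}{1+w}<1.\qquad∎$$

## Appendix F: Proof of Theorem 4

**The error.** We show that $R\ge q^6/6400$ for every $p$. With Theorem 3(b), this gives $c_0=(1-p_1)^6/6400$.

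Assume $R\le1/2$. The event $\mathcal N_1$ is decided by time $T_1$, and $L_n\ge1/\alpha$ up to that time. Therefore
$$\mathbb P^G(\mathcal N_1^c)\ge\mathbb P^B(\mathcal N_1^c)/\alpha\ge(1-R)/\alpha\ge q/2.$$
If $\mathbb P^G(\mathcal N_{\ge2})\ge q/4$, then (6) gives $R\ge q^6/6400$. Otherwise $\mathbb P^G(\{\tau=\infty\}\cup\mathcal Y)\ge q/4$. By Lemma 1, $\Lambda_\tau\le\alpha^2$ on $\mathcal Y$, so (4) gives $R\ge q^3/4$.

**The welfare.** Put $d=2p-1$. Since $\Pi_0\ge d/4$ and $\Pi\le1/4$, we may assume $d\le1/10$. Below, $C$ denotes absolute constants. Write $\Delta(\mathcal E)=\mathbb P^G(\mathcal E)-\mathbb P^B(\mathcal E)$. By (4) and Lemma 1,
$$4\Pi\le1-1/\alpha+\Delta(\mathcal Y)+\Delta(\mathcal N_{\ge1})\le Cd+\Delta(\mathcal N_{\ge1}). \tag{11}$$

*The likelihood ratio.* Let $U_n$ count the $N$'s up to time $n$, and put $z=1-11d^2$. Given $(B,\theta)$, a free observation multiplies $L_n^2z^{U_n}$ by a factor with mean
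$$1+\frac{d^2\theta}{p(1-p\theta)}-(1-z)\frac{q^2\theta}p\le1,$$
since $q^{-3}\le11$. Other observations do not increase it. Hence $\mathbb E^BL_{n\wedge T_k}^2\le z^{-k}$, while $\mathbb E^BL_{n\wedge T_k}=1$. By Fatou's lemma, for $k\le2/d^2$,
$$\mathbb E^B[(L_\tau-1)^2;\mathcal N_1\cup\dots\cup\mathcal N_k]\le Cd^2k. \tag{12}$$

*An estimate of $\theta$.* Let $k\ge4$. On $\{T_k<\infty\}$, define
$$f_k=\frac k{\sum_{i<T_k}c^B(\mathcal H_i)},\qquad v_k=1-\frac{f_k}\theta.$$
Under $\mathbb P^V$, let $X_n=\theta\sum_{i<n}c^V(\mathcal H_i)$ and $X=X_{T_k}$. The martingale $U_n-X_n$, stopped at $T_k$, gives $\mathbb E^V[(X-k)^2;T_k<\infty]\le k$. For $t\ge1$, the supermartingale $t^{U_n}e^{-(t-1)X_n}$ gives
$$\mathbb P^V(T_k<\infty,\ k/X\ge t)\le(e/t)^k.$$
Splitting at $X=k/6$, we obtain $\mathbb E^V[(1-k/X)^2;T_k<\infty]\le36/k+72\cdot2^{-k}$. Since $f_k/\theta$ equals $k/X$ times a factor in $[1/\alpha,1]$,
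$$\mathbb E^V[v_k^2;T_k<\infty]\le C(1/k+d^2). \tag{13}$$

*Dyadic blocks.* Let $K$ be the power of two in $[d^{-2},2d^{-2})$. If $\mathcal E$ is a union of events $\mathcal N_j$ with $j>k$, then (5) with $f=f_k1_{\mathcal E}$ gives
$$\Delta(\mathcal E)\le\mathbb E^G[v_k;\mathcal E]-\mathbb E^B[v_k;\mathcal E]=\mathbb E^B[(L_\tau-1)v_k;\mathcal E]. \tag{14}$$
For $k=4,8,\dots,K/2$, take $\mathcal E=\bigcup_{k<j\le2k}\mathcal N_j$. By (12), (13) and Cauchy–Schwarz, the right side of (14) is at most $Cd$. For $\mathcal E=\mathcal N_{\ge K+1}$ and $k=K$, the middle expression is at most $Cd$ by (13). Finally, $\Delta(\mathcal N_1\cup\dots\cup\mathcal N_4)\le Cd$ by (12).

These $\log_2K$ events partition $\mathcal N_{\ge1}$. Hence (11) gives $4\Pi\le Cd\log(2/d)$. ∎
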